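\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage[authoryear,round]{natbib}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\eps}{\varepsilon}

\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Ex}{Example}

\title{Generalization bounds for causal model classes\\ via redrawing errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose a causal model reproduces the outcomes of a statistical test on many
observed sets of variables. If it comes from a class of low VC dimension, it will
probably predict the outcomes on unobserved sets too. This is the main theorem of
\citet{Janzing2018}, an instance of the Vapnik--Chervonenkis inequality.

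We give a short, self-contained proof that uses neither symmetrization nor a
concentration inequality. Each model is allowed to redraw a random part of the
training examples on which it errs. This makes the samples on which it overfits
exponentially more likely. Yet models with the same errors end up with the same
sample, and there are only polynomially many error patterns. Comparing these two
facts proves the theorem, with slightly better constants. Repeated redrawing also
yields the companion bound for real-valued properties.
\end{abstract}

\section{Introduction}

A model that has been selected for fitting the observations tends to look better
than it is. \citet{Janzing2018} studies this problem for causal models that predict
statistical properties of variables never observed together; see also
\citet{Janzing2023}. A training example is then an entire data set, and its label is
the outcome of a test, for instance of conditional independence. The main result of
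that work (Theorem~5 there) concerns $k$ independently drawn data sets and a model
class of VC dimension $h$. With probability at least $1-\eta$, no model has an
expected error that exceeds its training error by more than
\[
2\sqrt{\frac{h\left(\ln\frac{2k}{h}+1\right)-\ln\frac{\eta}{9}}{k}}.
\]
It is obtained by citing \citet{Vapnik2006}. To simplify its proof therefore means
to simplify the proof of the VC inequality itself.

\paragraph{Proofs by symmetrization}
The models show at most $(ek/h)^h$ different error patterns on the sample. One
cannot just take a union bound over these patterns, because they depend on the sample
and do not determine the expected errors.\footnote{For this reason we do not regard
the short argument in Section~3 of \citet{Iosevich2026}, which takes such a union
bound, as a proof of the inequality.}
Since \citet{VC1971}, the usual remedy has been symmetrization. Its shortest version
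known to us runs as follows. One passes to an exponential moment, and uses Jensen's
inequality to replace the expected error by the error on a `ghost sample'. One then
swaps the points of the two samples at random, conditions on all $2k$ points, and
bounds the supremum by a sum over their patterns. Finally, one applies a sub-Gaussian
estimate to the resulting sums of random signs. \citet{Portier2026} gives a recent
treatment along these lines, which also covers relative deviations. A textbook
variant bounds the expected supremum in this way and adds the bounded difference
inequality \citep{DevroyeLugosi2001}. For finite set systems, \citet{Csikos2020}
replace symmetrization by Chernoff's bound and a recursion over nested samples, at
the price of larger constants.

\paragraph{Proof by redrawing}
We replace this entire probabilistic part by the computation of one density and the
pigeonhole principle:
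\begin{equation}\label{eq:scheme}
\begin{array}{c}
\hbox{blame each bad sample on one model that overfits it}\\
\downarrow\\
\hbox{if a model redraws errors, the samples blamed on it become much more likely}\\
\downarrow\\
\hbox{at most one model per error pattern ends up with a sample blamed on it}
\end{array}
\end{equation}
The only analytic estimate in this argument is $1+z\geq e^{z-z^2}$. Spare data sets
are needed as replacements, but no errors are counted on them, which is why patterns
on $k$ rather than $2k$ points suffice. From the classical proof we keep only the
count of patterns, and we include its short proof.

\paragraph{Related ideas}
Estimating a small probability by a change of measure goes back to
\citet{Cramer1938}, and redrawing is a truncated form of rejection sampling
\citep{vonNeumann1951}. \citet{Haghtalab2021} use a coupling of rejection type for VC
classes, in order to reduce online learning against smoothed adversaries to the
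i.i.d.\ case. The last step of \eqref{eq:scheme} is a form of a known fact: the
integral of the pointwise maximum of several densities is at most the expected number
of distinct values in any coupling of them \citep{Makur2023,Phan2026}. What we add is
a coupling in which the sample assigned to a model depends on the model only through
its errors, and the observation that this proves the VC inequality. We are not aware
of an earlier proof of this kind.

\vspace{0.3cm}

Section~\ref{sec:why} shows the mechanism in a toy case. Section~\ref{sec:formal}
fixes the notation and Section~\ref{sec:capacity} counts error patterns. The main
theorem is proved in Section~\ref{subsec:binary}. Section~\ref{subsec:real}, on which
that proof does not depend, extends the method to the real-valued bound of
\citet[Theorem~7]{Janzing2018}.

\section{Why redrawing errors is helpful}\label{sec:why}

\begin{Ex}[a poor model without training errors]
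Let a model err with probability $p$. Draw a data set and, if the model errs on it,
replace it once by a fresh one. A data set on which the model is right can now turn
up in two ways, as the first draw or as the replacement. Its probability is thus
multiplied by $1+p$. If we treat $k$ data sets like this, every sample on which the
model looks perfect becomes $(1+p)^k$ times more likely.
\end{Ex}

The gain depends on $p$, but the procedure can be carried out without knowing $p$.
Two models with the same errors on the first draws make the same replacements, however
different their expected errors are. This removes the obstacle to counting patterns
on the sample itself. To cover models with non-zero training error, we will simply
redraw each error with a smaller probability.

\section{The formal setting}\label{sec:formal}

Every data set $D$ refers to a tuple $S_D$ of variables from $\{X_1,\dots,X_n\}$. A
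test returns the value $Q_T(D)$, and a model $M$ from a class $\cM$ predicts the value
$Q_M(S_D)$. Until Section~\ref{subsec:real}, both values lie in $\{0,1\}$. By a
\emph{sample} we mean a tuple $\bD=(D_1,\dots,D_k)$ of data sets. They are drawn
independently from a distribution $P_D$.

\begin{Def}[errors and gap]
The loss, the expected error and the gap of $M$ are
\[
\ell_M(D):=|Q_T(D)-Q_M(S_D)|,\qquad R(M):=\Exp[\ell_M(D)],\qquad
\Delta_M(\bD):=R(M)-\frac1k\sum_{j=1}^k\ell_M(D_j).
\]
The error pattern of $M$ on $\bD$ is the vector $(\ell_M(D_1),\dots,\ell_M(D_k))$.
\end{Def}

\begin{Def}[VC dimension]
A family of binary functions shatters a set of inputs if it realizes every binary
labeling of that set. Its VC dimension is the largest size of a shattered set. We
apply this to $\cM$ via the functions $Q_M$, and to subsets of $\{0,1\}^k$ by reading
vectors as functions of the coordinate.
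\end{Def}

We may assume that $\cM$ is countable, and we fix an enumeration of it. Indeed, there
are at most countably many tuples of variables, so countably many of the $Q_M$ are
dense among all of them under pointwise convergence. By bounded convergence they give
the same $\sup_M\Delta_M$ on every sample. Nothing else about the inputs will be used,
so the proofs apply to any countable class of measurable predictors.

As usual, we take $1\leq h\leq k$.\footnote{A lower limit on $k$ is implicit in
\citet{Janzing2018}, and one is needed. For $k\approx h/(2e)$ and large $h$, the last
term of \eqref{eq:main} below is close to zero, whereas a class that shatters $h$
equally likely inputs can have gap at least $1-k/h$. For $h/5\leq k\leq h$ that term
exceeds $1$, so \eqref{eq:main} holds trivially.}

\section{Capacity of model classes}\label{sec:capacity}

The following count and its inductive proof are classical
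\citep{VC1971,Sauer1972,Shelah1972}. The parameter $s$ saves us from estimating sums
of binomial coefficients.

\begin{Lem}[number of error patterns]\label{lem:count}
If $V\subset\{0,1\}^k$ has VC dimension at most $h$, then $|V|\leq s^{-h}(1+s)^k$ for
all $s\in(0,1]$. In particular, for $1\leq h\leq k$, a model class of VC dimension
$h$ has at most $(ek/h)^h$ error patterns on any sample.
\end{Lem}

\begin{proof}
We use induction on $k$. If $k=0$ or $h=0$, then $|V|\leq1$. Otherwise let
$V_b:=\{v:(v,b)\in V\}$ for $b=0,1$. The dimension of $V_0\cup V_1$ is at most $h$.
That of $V_0\cap V_1$ is at most $h-1$, since any set it shatters is shattered by $V$
together with the last coordinate. Hence
\[
|V|=|V_0\cup V_1|+|V_0\cap V_1|\leq(s^{-h}+s^{1-h})(1+s)^{k-1}=s^{-h}(1+s)^k.
\]
Error patterns arise from the vectors of predictions by flipping the coordinates with
$Q_T(D_j)=1$, which does not affect shattering. Now set $s=h/k$ and use
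$(1+h/k)^k\leq e^h$.
\end{proof}

\section{Generalization bounds}

\subsection{Binary properties}\label{subsec:binary}

\begin{Thm}[VC generalization bound]\label{thm:main}
Let $\cM$ have VC dimension $h$. For every $\eps>0$,
\begin{equation}\label{eq:tail}
\Prob\big(\Delta_M(\bD)>\eps\hbox{ for some }M\in\cM\big)
\leq\left(\frac{ek}{h}\right)^h e^{-k\eps^2/4}.
\end{equation}
Consequently, for every $\eta\in(0,1)$, with probability at least $1-\eta$ all
$M\in\cM$ satisfy
\begin{equation}\label{eq:main}
\Exp\big[|Q_T(D)-Q_M(S_D)|\big]\leq\frac1k\sum_{j=1}^k|Q_T(D_j)-Q_M(S_{D_j})|
+2\sqrt{\frac{h\left(\ln\frac{2k}{h}+1\right)-\ln\frac{\eta}{9}}{k}}.
\end{equation}
\end{Thm}

\begin{proof}
No gap exceeds $1$, so let $\eps\leq1$ and put $t:=\eps/2$. Let $\cA_M$ be the set of
samples on which $M$ is the first model with gap above $\eps$. These sets are
disjoint, and their union is the event in \eqref{eq:tail}.

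Draw $\bD$ and a spare sample $\bD'$, and mark each index $j$ with probability $t$,
all independently. For each model $M$, obtain $\bD^M$ from $\bD$ by the rule
\[
\hbox{replace $D_j$ by $D'_j$ if $j$ is marked and $M$ errs on $D_j$.}
\]
A data set $D$ is kept with probability $1-t\ell_M(D)$, and the spare one is used
with total probability $tR(M)$. So the entries of $\bD^M$ are independent, each with
density $1+t(R(M)-\ell_M)$ with respect to $P_D$. We have $1+z\geq e^{z-z^2}$ for
$|z|\leq1/2$.\footnote{The function $\ln(1+z)-z+z^2$ vanishes at $0$, and its
derivative $z(1+2z)/(1+z)$ has the sign of $z$ for $z>-1/2$.}
The density of $\bD^M$ with respect to the distribution of $\bD$ is therefore at
least $\exp(kt\Delta_M-kt^2)$, which exceeds $e^{k\eps^2/4}$ on $\cA_M$. Thus
\[
e^{k\eps^2/4}\sum_M\Prob(\bD\in\cA_M)\;\leq\;\sum_M\Prob(\bD^M\in\cA_M)
\;=\;\Exp\big[\#\{M:\bD^M\in\cA_M\}\big].
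\]
Models with the same error pattern on $\bD$ have the same sample $\bD^M$, and this
sample lies in at most one of the disjoint sets. Hence at most one model per pattern
is counted on the right, and Lemma~\ref{lem:count} gives \eqref{eq:tail}.

If $\eps$ is the last term of \eqref{eq:main}, the right hand side of \eqref{eq:tail}
equals $2^{-h}\eta/9\leq\eta$.
\end{proof}

The last line shows that $2k$ and $\eta/9$ in \eqref{eq:main} can be replaced by $k$
and $\eta$.

\subsection{Real-valued properties}\label{subsec:real}

The real-valued bound of \citet{Janzing2018} has no factor $2$ in front of the square
root. To reach this constant we allow several redraws. We first describe their effect
for binary properties.

\begin{Lem}[repeated redrawing]\label{lem:repeat}
Let $\cM$ be a class for a binary property with VC dimension at most $h$, and let $N$
be a random non-negative integer with mean $\theta$. With $p:=R(M)$, define
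\[
w_M(D):=\begin{cases}\Exp[1+p+\dots+p^N]&\hbox{if }\ell_M(D)=0,\\
\Exp[p^N]&\hbox{if }\ell_M(D)=1.\end{cases}
\]
Then, for all $s\in(0,1]$,
\begin{equation}\label{eq:repeat}
\Exp\Big[\sup_M\prod_{j=1}^k w_M(D_j)\Big]\leq s^{-h}(1+s\theta)^k.
\end{equation}
\end{Lem}

\begin{proof}
By monotone convergence we may take $\cM$ finite. For each $j$, draw a copy $N_j$ of
$N$ and data sets $D_{j,0},\dots,D_{j,N_j}$, all independently. Let $v^M_j$ be the
first $i<N_j$ with $\ell_M(D_{j,i})=0$, or $N_j$ if there is none. The data sets at
these positions form a sample $\bD^M$ whose entries are independent with density
$w_M$. Let $\cA_M$ be the set of samples on which $M$ is the first maximizer of the
product in \eqref{eq:repeat}. The left hand side of \eqref{eq:repeat} then equals
$\sum_M\Prob(\bD^M\in\cA_M)$. By disjointness this is at most $\Exp|V|$, where
$V:=\{v^M:M\in\cM\}$.

We count $V$ by a multi-valued version of Lemma~\ref{lem:count}, in the spirit of
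\citet{HausslerLong1995}. Say that $V\subset\prod_j\{0,\dots,N_j\}$ \emph{splits} a
set $J$ of coordinates if there are numbers $i_j<N_j$ such that all $2^{|J|}$
combinations of the alternatives `$v_j=i_j$' and `$v_j>i_j$', for $j\in J$, occur in
$V$. For our $V$ these alternatives force $\ell_M(D_{j,i_j})$ to be $0$ and $1$,
respectively, so $|J|\leq h$. We claim that any $V$ that splits no $h+1$ coordinates
satisfies
\[
|V|\leq s^{-h}\prod_{j=1}^k(1+sN_j).
\]
Again $|V|\leq1$ if $k=0$ or $h=0$. Otherwise let $V'$ be the projection of $V$ onto
the first $k-1$ coordinates. For $0\leq i<N_k$, let $W_i$ consist of those $v$ with
$(v,i)\in V$ and $(v,i')\in V$ for some $i'>i$. Then $|V|=|V'|+\sum_i|W_i|$. The set
$V'$ splits no $h+1$ coordinates, and $W_i$ splits no $h$ coordinates. The claim
follows by induction on $k$, and taking expectations gives \eqref{eq:repeat}.
\end{proof}

Now let the predictions $Q_M$ and the estimator $Q_T$ have range $[A,B]$. We require
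that for each fixed $r$ the sets $\{Q_M\leq r\}$, $M\in\cM$, have VC dimension at most
$h$. This holds if $\cM$ has VC dimension $h$ in the sense of \citet{Vapnik1995} and
\citet{Janzing2018}, where $r$ varies as well.

\begin{Thm}[VC bound for real-valued properties]\label{thm:real}
Under these assumptions, for every $\eta\in(0,1)$, with probability at least $1-\eta$
all $M\in\cM$ satisfy
\[
\Delta_M(\bD)\leq(B-A)\sqrt{\frac{h\left(\ln\frac kh+1\right)-\ln\frac\eta4}{k}}.
\]
\end{Thm}

\begin{proof}
Rescale so that $[A,B]=[0,1]$, and write $\Delta:=\sup_M\Delta_M$. As in
\citet{Vapnik1995}, we pass to thresholds:
\[
|Q_T-Q_M|=\int_0^1\big|\mathbf{1}_{Q_T\leq r}-\mathbf{1}_{Q_M\leq r}\big|\,dr.
\]
Thus $\Delta\leq\int_0^1\Delta^{(r)}dr$, where $\Delta^{(r)}$ is the supremum of the
gaps in the binary problem at threshold $r$. By Jensen's inequality, any bound on
$\Exp[e^{c\Delta}]$ with $c>0$ that holds for all binary problems of dimension at most
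$h$ also holds for the real-valued one.

Put $x:=h/k$ and $g:=x(1-\ln x)$, and let $\eps$ be the square root in the statement.
Then $\eps^2>g$ and $e^{k(g-\eps^2)}=\eta/4$. We may assume $\eps<1$, and hence $x<1$.

\vspace{0.2cm}\noindent{\bf The case $k\geq5h$:}
For a binary problem and $\lambda>0$, let $N$ be geometric with
$\Prob(N\geq i)=(1-e^{-\lambda})^i$. Then $\theta=e^\lambda-1$ and
$w_M=e^{-\lambda\ell_M}/(1-p+pe^{-\lambda})$. The lemma of \citet{Hoeffding1963}
states that $1-p+pe^{-\lambda}\leq e^{-\lambda p+\lambda^2/8}$ for $p\in[0,1]$.
Lemma~\ref{lem:repeat} with $s=xe^{-\lambda}$ therefore gives
\[
\Exp\big[e^{k\lambda\Delta}\big]\leq e^{k(g+\lambda x+\lambda^2/8)}.
\]
This carries over to the real-valued problem. Since $\eps>x$, we can take
$\lambda=4(\eps-x)$, and Markov's inequality yields
\begin{equation}\label{eq:sharp}
\Prob(\Delta>\eps)\leq\left(\frac{ek}{h}\right)^h e^{-2k(\eps-h/k)^2}.
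\end{equation}
For $x\leq1/5$ we have $\eps^2/x^2\geq(1-\ln x)/x>13$, so $x\leq2\eps/7$ and
$2(\eps-x)^2\geq\eps^2$. The probability is thus at most $\eta/4$.

\vspace{0.2cm}\noindent{\bf The case $h<k<5h$:}
Here $\eps^2>g>1/2$, so the bound says little; we treat this case for completeness.
Put $y:=1-x<4/5$, let $N$ be Poisson with mean $\theta:=6/y>7.5$, and take $s=x/6$.
The right hand side of \eqref{eq:repeat} becomes $\theta^ke^{-kK}$, where
\[
K:=y\ln6+x\ln x=(\ln6-1)y+1-g.
\]
Note that $K\leq y\ln6<1.5<\theta/2-\ln\theta$.

In a binary problem, let $q$ be the training error of $M$ and $a:=1-R(M)$, so that
$1-\Delta_M=a+q$. On errors, $w_M=e^{-a\theta}$. Elsewhere
$w_M\geq(1-e^{-a\theta})/a\geq\theta e^{-a\theta/2}$, the quotient being read as
$\theta$ if $a=0$. Hence
\[
\frac1k\sum_j\ln w_M(D_j)\geq\ln\theta-\frac{a\theta}2-q\Big(\ln\theta+\frac{a\theta}2\Big).
\]
If $a\theta/2\leq K$, the bracket is at most $\theta/2$, and so
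$\theta^ke^{-k\theta(a+q)/2}\leq\prod_jw_M(D_j)$. Otherwise
$\theta^ke^{-k\theta(a+q)/2}\leq\theta^ke^{-kK}$. Adding the two bounds and applying
Lemma~\ref{lem:repeat}, we find $\Exp[e^{-k\theta(1-\Delta)/2}]\leq2e^{-kK}$. This
again carries over to the real-valued problem. With $\delta:=1-\eps$ and
$u:=1-\eps^2$, Markov's inequality gives
\[
\Prob(\Delta>\eps)\leq2e^{k(3\delta/y-K)}
=\frac\eta2\,\exp\Big(k\Big[\frac{3\delta}y-u-(\ln6-1)y\Big]\Big).
\]
It remains to see that the square bracket is not positive. We have
\[
u\leq1-g=\sum_{m\geq2}\frac{y^m}{m(m-1)}\leq\frac{y^2}2+\frac{y^3}3\leq0.62\,y,
\]
because $(1-g-y^2/2)/y^3$ increases with $y$ and is below $0.31$ at $y=4/5$. Further,
$\delta=u/(1+\eps)\leq u/1.7$, so $\delta^2\leq2uy/9$. Since $2\delta=u+\delta^2$,
\[
\frac{3\delta}y-u\leq u\Big(\frac3{2y}-\frac23\Big)
\leq y\Big(\frac12+\frac y3\Big)\Big(\frac32-\frac{2y}3\Big)
\leq\frac{25}{32}\,y<(\ln6-1)\,y.\qedhere
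\]
\end{proof}

\paragraph{Interpretation of the constants}
If a binary property is coded by $\pm1$ instead of $0$ and $1$, all losses double.
Theorem~\ref{thm:real} with $B-A=2$ shows that \eqref{eq:main} remains valid for this
coding too.

The exponent $k\eps^2/4$ in \eqref{eq:tail} is what the main theorem asks for, but it
is not the limit of the method. The derivation of \eqref{eq:sharp} works for all
$k\geq h$ and $\eps>h/k$. It recovers the asymptotically optimal exponent $2k\eps^2$,
which is known from \citet{Devroye1982} and, with a sharper polynomial factor, from
\citet{Talagrand1994}.

\section{Conclusions}

The generalization bound for causal model classes follows from letting each model
redraw some of its errors. The gain in likelihood reflects the expected error of the
model, while the redrawn sample depends on the model only through its errors on the
training data. This allows us to count patterns on the original sample and makes
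symmetrization unnecessary. Since the argument never refers to the causal meaning of
the models, it also proves the VC bound for ordinary classification.

\end{document}
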